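\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dg}{dg}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\tL}{\tilde{\mathbf{\Lambda}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title[SEM with jumps and many weak indicators]{Statistical inference in SEM for processes with jumps below the spectral threshold}
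\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider structural equation modeling (SEM) for latent semimartingales which are measured by $p$ weak indicators at $n$ time points. The realized covariance matrix contains no information when the signal-to-noise ratio is of smaller order than $\sqrt{p/n}$. We prove that the jumps determine the structural model, including the direction of every path, down to the ratio $\sqrt{p\log n}/n$. Above this level we construct an asymptotically mixed normal and efficient estimator, and a chi-squared goodness-of-fit test which separates covariance-equivalent models. The latent jumps may have any activity, and the loadings need not be estimable. At the critical level we obtain a necessary and sufficient condition, with exact constants, for recovery of the path diagram.
\end{abstract}
\maketitle

\section{Introduction}
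We study structural equation modeling (SEM) for processes with jumps when each latent process is measured by many weak indicators. Fix $m\geq2$. For $a=1,\ldots,m$, a $p_a$-dimensional observable process follows the factor model
\begin{align}
X_{a,t}=\Lambda_a\eta_t^{(a)}+\varepsilon_{a,t},\label{X}
\end{align}
where $\Lambda_a\in\mathbb{R}^{p_a}$ is a loading vector. The latent processes are related by
\begin{align}
\eta_t=\bB\eta_t+\zeta_t.\label{eta}
\end{align}
Here $\bB\in\mathbb{R}^{m\times m}$ has zero diagonal, $\bPsi=\I_m-\bB$ is non-singular, and $\zeta$ is an It\^o semimartingale whose components have no common jumps. Exogenous processes correspond to zero rows of $\bB$. The path diagram $\cG(\bB)$ has the edge $b\to a$ when $\bB_{ab}\neq0$. The unique factors satisfy
\begin{align}
d\varepsilon_{a,t}=b_{a,t}dt+\bS_a^{1/2}dW_{a,t}+dJ_{a,t},\label{eps}
\end{align}
with independent standard Wiener processes $W_a$ and pure jump processes $J_a$. All coefficients are unknown, and $\bS_a$ need not be diagonal. We observe $X=(X_1^\top,\ldots,X_m^\top)^\top$ at the times $t_i^n=i/n$, $i=0,\ldots,n$. The process $\eta$ is fixed, while $p_a$, $\Lambda_a$ and $\varepsilon_a$ depend on $n$. Put
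\begin{align*}
\mu_a=n\Lambda_a^\top\bS_a^{-1}\Lambda_a,\qquad \mu=\sum_{a=1}^m\mu_a,\qquad p=\sum_{a=1}^mp_a.
\end{align*}
Thus $\mu/n$ is the signal-to-noise ratio of all the indicators together. We treat the case where $p\to\infty$, $p/n\to0$ and $\mu/n\to0$.

The purpose of SEM is to learn the relations (\ref{eta}). Kusano and Uchida \cite{KU1} introduced SEM for jump-diffusion processes with fixed dimension and fixed loadings. They remove the jumps by a threshold, fit a covariance structure to the realized covariance matrix of the remaining increments, and obtain an asymptotically normal estimator and a chi-squared test. Information criteria are given in \cite{KU2,KU3}. Like any analysis of covariance structures, this approach cannot separate path diagrams which generate the same covariance matrices, and it needs factors which are visible in the covariance matrix.

The second requirement has been examined in the literature on weak factors. Principal components are inconsistent when the signal-to-noise ratio is bounded and $p\asymp n$ (Onatski \cite{On}). Below the spectral threshold $\sqrt{p/n}$ of Baik et al.\ \cite{BBP}, a Gaussian factor cannot even be detected consistently (Onatski et al.\ \cite{OMH}). The inference theories of Bai and Ng \cite{BN} and Fan et al.\ \cite{FYZ} require a diverging ratio, at least of order $\log n$ in \cite{FYZ}. For high-frequency data, Pelger \cite{Pe} estimated pervasive continuous and jump factors, and Li et al.\ \cite{LTT1,LTT2} studied linear relations at the jump times of observed factors. Bollerslev et al.\ \cite{BLT} found common jumps which are too small to be seen in single stocks, and Jacod et al.\ \cite{JLT} developed tests and estimators for systematic jumps in large panels. To our knowledge, inference on structural relations among latent processes has not been obtained below the spectral threshold.

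In our notation the spectral threshold is $\mu\asymp\sqrt{np}$. We show that jumps move the boundary of SEM to $\mu\asymp\sqrt{p\log n}$, which is lower by the factor $\sqrt{n/\log n}$.
\begin{itemize}
\item[(i)] If $\mu/\sqrt{p\log n}\to\infty$ and every component of $\zeta$ jumps, an acyclic path diagram is recovered, and the standardized coefficients are estimated at the rate $\sqrt{p+\mu}/\mu$ with a mixed normal limit. Every acyclic diagram, even a saturated one, has a consistent chi-squared test (Theorems \ref{est} and \ref{test}).
\item[(ii)] The estimator attains the local asymptotic minimax bound (Theorem \ref{eff}). Any method which discards the jumps has a slower rate, and the realized covariance matrix is useless when $\mu=o(\sqrt{np})$ (Theorem \ref{fail}).
\item[(iii)] If $\mu\asymp\sqrt{p\log n}$, the data reveal exactly those jumps which maximize an explicit set function. The diagram can be recovered if and only if these jumps include one from each component of $\zeta$ (Theorem \ref{sharp}).
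\end{itemize}

Several ideas are borrowed. Identification of an acyclic model from its mixing matrix is due to Shimizu et al.\ \cite{SHHK,SHH}. Finding a mixing matrix by clustering directions is standard in sparse source separation \cite{BZ}, and screening by norms before computing an eigenvector is used in sparse principal component analysis \cite{JL}. For a known finite set of jump times, the rate $\sqrt{p+\mu}/\mu$ is that of regression with many weak instruments \cite{Be,CS} and of one-sided singular vector estimation \cite{CZ}. The use of Gaussian random loadings follows the random-effects and invariance arguments of \cite{CI,CJ}. The scan statistic and the truncated second moment method follow Butucea and Ingster \cite{BI}.

The rest of the paper proceeds as follows. Section \ref{notation} gives the notation and the assumptions. In Section \ref{main} we define the estimator and the test and state the results. Section \ref{examples} works out an example. All proofs are in Section \ref{proofs}.

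\section{Notation and Assumptions}\label{notation}
We write $|\cdot|$ for the Euclidean norm, the Frobenius norm and the cardinality of a set, $\|\cdot\|$ for the operator norm, and $|\cdot|_\infty$ for the maximum norm. For a square matrix $M$, $\dg M$ is its diagonal part. The $a$-th row of an $m\times m$ matrix $\bA$, written as a column vector, is $A_a$. Set $\Delta_i^nX=X_{t_i^n}-X_{t_{i-1}^n}$ and $\Delta\eta_s=\eta_s-\eta_{s-}$, and let $i(s)$ be the index with $s\in(t_{i-1}^n,t_i^n]$. The letter $C$ denotes constants independent of $n$, and ``w.h.p.'' means with probability tending to one. Let
\begin{align*}
L=\log n,\qquad r_n=\frac{\sqrt{p+\mu}}{\mu},\qquad Y_{a,i}=\sqrt n\,\Delta_i^nX_a,\qquad Y_i=\sqrt n\,\Delta_i^nX.
\end{align*}
The following assumptions are used throughout.
\begin{enumerate}
\item[\textbf{[A1]}] The drift, the diffusion matrix and the integral of $|x|^2\wedge1$ against the jump kernel of $\zeta$ are locally bounded processes. Almost surely, no two components of $\zeta$ jump at the same time.
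\item[\textbf{[A2]}] There is a filtration $(\mathcal{E}_t)$, independent of $\zeta$, for which $W=(W_a)_a$ is a standard Wiener process and $b=(b_a)_a$ and $J=(J_a)_a$ are progressively measurable. The eigenvalues of $\bS_a$ lie in $[1/C,C]$, and $\sup_{t\leq1}|b_t|^2=O_p(p)$. The process $J$ is piecewise constant, each of its jumps affects one coordinate, and its jump times are among the points of a Poisson process of intensity at most $Cp$.
\item[\textbf{[A3]}] $p_a\asymp p$ and $\mu_a\asymp\mu$ for all $a$, $p\geq L^8$, and $(p+\mu)L^3=O(n)$.
\end{enumerate}
We consider two regimes.
\begin{enumerate}
\item[\textbf{[B1]}] $\mu/\sqrt{pL}\to\infty$ and $n\max_a|\Lambda_a|_\infty^2=O(\mu/L^2)$.
\item[\textbf{[B2]}] $\mu_a^2/(p_aL)\to c_a\in(0,\infty)$ for all $a$, $n\max_a|\Lambda_a|_\infty^2=O(1)$, and $\zeta$ has finitely many jumps in $(0,1]$.
\end{enumerate}
Let $\Omega^\circ$ be the event that every component of $\zeta$ jumps in $(0,1]$. We suppose that $\bP(\Omega^\circ)>0$ and put $\bP^\circ=\bP(\,\cdot\,|\Omega^\circ)$. Lower bounds are proved in the following submodel.
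\begin{enumerate}
\item[\textbf{[C]}] $\varepsilon_a=W_a$, $\sqrt n\Lambda_a\sim N_{p_a}(0,(\mu_a/p_a)\I_{p_a})$ for given numbers $\mu_a$, and
\begin{align*}
\zeta_t=\mathbf{S}W'_t+\sum_kz_k\mathbf{1}_{\{\tau_k\leq t\}}.
\end{align*}
The matrix $\mathbf{S}$ is constant and diagonal, and $W'$ is a standard Wiener process. The $z_k$ are finitely many fixed non-zero vectors on the coordinate axes, every axis occurring, and the $\tau_k$ are uniform on $(0,1)$. All these random elements are independent.
\end{enumerate}
\begin{remark}
\textbf{[A1]} restricts neither the jump activity nor the roughness of the latent volatility. If all components have infinite activity, then $\bP^\circ=\bP$. The coordinatewise jumps in \textbf{[A2]} and the block form of the loadings are as in the numerical example of \cite{KU1}; the general model of \cite{KU1} does not impose them. The bounds on $|\Lambda_a|_\infty$ separate latent jumps from jumps of single indicators.

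Under \textbf{[C]}, $n|\Lambda_a|^2/\mu_a\pto1$ and the bounds on $|\Lambda_a|_\infty$ hold w.h.p. A maximum risk dominates an average risk, so lower bounds under \textbf{[C]} for bounded losses are minimax lower bounds for non-random loadings.
\end{remark}

\section{Main Theorem}\label{main}
First, we describe the parameter. The scale of a latent process is arbitrary. It cannot be fixed through a reference indicator, since single loadings may be too small to estimate. We therefore standardize by the jumps. For a set $S$ of jump times containing a jump of every component of $\zeta$, let
\begin{align*}
\sigma_b(S)^2=\sum_{s\in S}\bigl(\Delta\zeta_s^{(b)}\bigr)^2,\qquad d_a(S)^2=\sum_{s\in S}\bigl(\Delta\eta_s^{(a)}\bigr)^2,\qquad \bD(S)=\Diag d(S),
\end{align*}
and
\begin{align*}
\bA(S)=\bD(S)^{-1}\bPsi^{-1}\Diag\sigma(S),\qquad \bB(S)=\bD(S)^{-1}\bB\bD(S).
\end{align*}
The rows of $\bA(S)$ are unit vectors. The matrix $\bB(S)$ is $\bB$ in other units, so it has the same path diagram. Moreover,
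\begin{align*}
\bB(S)=\psi(\bA(S)),\qquad\mbox{where}\quad\psi(\bA)=\I_m-(\dg\bA^{-1})^{-1}\bA^{-1}.
\end{align*}
When $S$ is the set of all jump times in $(0,1]$, we write $\bA_0$, $\bB_0$, $\bD_0$ and $d_a$. Set
\begin{align*}
\nu_a=\mu_ad_a^2,\qquad w_a=\frac{\nu_a^2}{\nu_a+p_a},\qquad \Pi_a=\I_m-A_{0,a}A_{0,a}^\top.
\end{align*}
Each $w_a$ is of order $r_n^{-2}$.

Next, we construct the estimator. Wherever a step is undefined, its output is chosen arbitrarily. Let $n_0=\lceil n/L\rceil$ and $I_n=\{n_0+1,\ldots,n\}$. Let $\bar Y_{a,i}$ be $Y_{a,i}$ with each coordinate projected onto $[-L,L]$, and put
\begin{align*}
\hat\bS_a=\frac1{n_0}\sum_{i\leq n_0}\bar Y_{a,i}\bar Y_{a,i}^\top,\qquad
\hat t_a=\operatorname*{median}_{i\in I_n}Y_{a,i}^\top\hat\bS_a^{-1}Y_{a,i},\qquad V_a=\bS_a^{1/2}\hat\bS_a^{-1}\bS_a^{1/2}.
\end{align*}
\begin{lemma}\label{pilot}
Under \textbf{[A1]}--\textbf{[A3]}, $\|V_a-\I_{p_a}\|\pto0$ and $\hat t_a=\tr V_a+O_p(\sqrt p)$.
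\end{lemma}
To locate the latent jumps, let $Q_i$ be the sum of the squared coordinates of $Y_i$, omitting the $\lceil L\rceil$ largest ones. Let $Q_{(1)}\geq Q_{(2)}\geq\cdots$ be the ordered values of $(Q_i)_{i\in I_n}$, and $R_n$ their range. Define
\begin{align*}
\gamma_n=R_n^{1/2}(pL)^{1/4}+R_nL^{-1/2},\qquad \hat k=\max\{k;\ Q_{(k)}-Q_{(k+1)}>\gamma_n\},
\end{align*}
and let $\hat S_n$ consist of the indices of $Q_{(1)},\ldots,Q_{(\hat k)}$. Cutting at a gap forces $\hat S_n$ into a nested family which does not depend on the noise. This prevents selection bias when there are infinitely many jumps.
\begin{lemma}\label{select}
Under \textbf{[A1]}--\textbf{[A3]} and \textbf{[B1]}, there are $\sigma(\zeta)$-measurable integers $k_0\leq K$ and times $s_1,\ldots,s_K$, depending on $n$, with the following properties under $\bP^\circ$.
\begin{enumerate}
\item[(a)] W.h.p., $|\Delta\eta_{s_j}|>1/L$ for all $j$, the indices $i(s_j)$ are distinct elements of $I_n$, $k_0\leq\hat k\leq K$, and $\hat S_n=\{i(s_1),\ldots,i(s_{\hat k})\}$.
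\item[(b)] $K=O_p(L^{2/3})$, $K^2r_n\pto0$ and $Kr_n/\min_j|\Delta\eta_{s_j}|\pto0$.
\item[(c)] $\sum_{s\notin\{s_1,\ldots,s_{k_0}\}}|\Delta\zeta_s|^2\pto0$.
\end{enumerate}
\end{lemma}
Let $\hat\lambda_a$ be the largest eigenvalue of the Gram matrix
\begin{align*}
\mathbf{G}_a=\bigl(Y_{a,i}^\top\hat\bS_a^{-1}Y_{a,j}\bigr)_{i,j\in\hat S_n},
\end{align*}
and let $\hat u_a$ be a corresponding unit eigenvector. Put $\hat\nu_a=\hat\lambda_a-\hat t_a$ and $\hat w_a=\hat\nu_a^2/(\hat\nu_a+p_a)$. Let $\hat U$ be the matrix with rows $\hat u_1^\top,\ldots,\hat u_m^\top$. Partition its columns into $m$ non-empty classes so as to minimize the largest angle between the lines spanned by two columns of the same class. For the submatrix formed by the $b$-th class, multiply the leading left singular vector by the largest singular value. This is the $b$-th column of the estimator $\hat\bA_n$.

The signs of the latent processes and the signs and labels of the classes are arbitrary. All statements about $\hat\bA_n$ are understood after a suitable choice of them. Let $\bA_n$ and $\bB_n$ be $\bA(S)$ and $\bB(S)$ for the set $S$ consisting of the time of the largest jump of $\eta$ in each selected interval. Finally, set $\hat\bB_n=\psi(\hat\bA_n\hat P)$, where the permutation matrix $\hat P$ maximizes $|\det\dg\{(\hat\bA_nP)^{-1}\}|$.
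\begin{theorem}\label{est}
Suppose that \textbf{[A1]}--\textbf{[A3]} and \textbf{[B1]} hold. Then, under $\bP^\circ$, $\bA_n\pto\bA_0$, $\hat\nu_a/\nu_a\pto1$ and
\begin{align}
\sqrt{\hat w_a}\,\bigl(\hat A_{n,a}-A_{n,a}\bigr)=g_{a,n}+o_p(1),\qquad a=1,\ldots,m,\label{clt}
\end{align}
where, conditionally on $\zeta$, the $g_{a,n}$ are independent and $g_{a,n}\sim N_m(0,\Pi_a)$. If $\cG(\bB)$ is acyclic, then $\hat\bB_n=\psi(\hat\bA_n)$ w.h.p., $\hat\bB_n-\bB_n=O_p(r_n)$, and w.h.p.
\begin{align*}
\cG(\bB)=\Bigl\{b\to a;\ |(\hat\bB_n)_{ab}|>\bigl(\min_c\hat w_c\bigr)^{-1/4}\Bigr\}.
\end{align*}
\end{theorem}
\begin{remark}
Confidence regions for $\bB_n$ follow from (\ref{clt}) by the delta method. If $\zeta$ has finitely many jumps, as in \cite{KU1}, then $\bB_n=\bB_0$ w.h.p. If the latent scales are fixed by the convention $\mu_1=\cdots=\mu_m$, then $(\hat\nu_a/\hat\nu_b)^{1/2}(\hat\bB_n)_{ab}$ is consistent for the non-random coefficient $\bB_{ab}$.

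The theorem includes the range $\mu=o(p)$, where the loadings cannot be estimated. Indeed, under \textbf{[C]}, even if $\eta$ is known, the posterior variance of each coordinate of $\sqrt n\Lambda_a$ is $(p_a/\mu_a+O_p(1))^{-1}$, which is equivalent to its prior variance.
\end{remark}

Next, let $\cG$ be an acyclic diagram with $q$ edges, and consider the goodness-of-fit test
\begin{align*}
H_0:\ \cG(\bB)\subset\cG,\qquad H_1:\ \cG(\bB)\not\subset\cG.
\end{align*}
Under $H_1$, cycles are allowed. Let $\mathcal{A}_\cG$ be the set of non-singular matrices $\bA$ with unit rows such that $(\bA^{-1})_{ab}=0$ whenever $a\neq b$ and $b\to a$ is not in $\cG$. The test statistic is
\begin{align}
\mathbf{T}_n=\min_P\inf_{\bA\in\mathcal{A}_\cG}\sum_{a=1}^m\hat w_a\bigl|P^\top\hat A_{n,a}-A_a\bigr|^2,\label{T}
\end{align}
where $P$ runs over the permutation matrices.
\begin{theorem}\label{test}
Suppose that \textbf{[A1]}--\textbf{[A3]} and \textbf{[B1]} hold. Then, under $\bP^\circ$,
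\begin{align*}
\mathbf{T}_n\dto\chi^2_{m(m-1)-q}\quad\mbox{under }H_0,\qquad \mathbf{T}_n\pto\infty\quad\mbox{under }H_1.
\end{align*}
\end{theorem}

We turn to efficiency. Assume \textbf{[C]} and $H_0$. The set $\mathcal{A}_\cG$ is a $q$-dimensional manifold. Let $\theta\mapsto\bA(\theta)$ be a smooth chart on a small closed ball with $\bA(0)=\bA_0$. Let $\bP_\theta$ be the law of the observations when $\bPsi$ and the jump sizes are changed so that $\bPsi^{-1}\Diag\sigma=\bD_0\bA(\theta)$, all jumps of one component being multiplied by the same factor. Under $\bP_\theta$ the standardized matrix is $\bA(\theta)$. Let $\hat\theta_n$ be the coordinate of the minimizer in (\ref{T}), and set
\begin{align*}
\dot A_a=\frac{\partial A_a}{\partial\theta^\top}(0),\qquad \mathbf{I}_n=\sum_{a=1}^mw_a\dot A_a^\top\dot A_a.
\end{align*}
\begin{theorem}\label{eff}
Suppose that \textbf{[A3]}, \textbf{[C]} and $H_0$ hold and that $\mu/\sqrt{pL}\to\infty$. Then, under $\bP_0$, $\mathbf{I}_n^{1/2}\hat\theta_n\dto N_q(0,\I_q)$, and for $u\in\mathbb{R}^q$ and $\theta_n=\mathbf{I}_n^{-1/2}u$,
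\begin{align*}
\log\frac{d\bP_{\theta_n}}{d\bP_0}=u^\top\mathbf{I}_n^{1/2}\hat\theta_n-\frac12|u|^2+o_p(1).
\end{align*}
\end{theorem}
Thus the model is locally asymptotically normal and the estimator is a central sequence. It is therefore regular, and it attains the convolution bound and, for bounded continuous bowl-shaped losses, the local asymptotic minimax bound; see \cite[Chapter 8]{vdV}. By Theorem \ref{est}, the same variance is reached with unknown $\bS_a$, drifts and unique jumps. The next result shows what is lost by an analysis of covariances.
\begin{theorem}\label{fail}
Suppose that \textbf{[A3]} and \textbf{[C]} hold.
\begin{enumerate}
\item[(a)] Let $I$ be a $\sigma(\zeta)$-measurable set of at least $n/2$ indices, for example all indices or those of the jump-free intervals. If $\mu=o(\sqrt{np})$, the total variation distance between the law of $\sum_{i\in I}Y_iY_i^\top$ and its law with zero loadings tends to zero.
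\item[(b)] If $|\theta_n|=o(\sqrt n/\mu)$, the total variation distance between the laws of the jump-free increments at $\theta_n$ and at $0$ tends to zero, even when the loadings are known.
\end{enumerate}
\end{theorem}
The bound $\sqrt n/\mu$ in (b) exceeds $r_n$ by the diverging factor $\sqrt{n/(p+\mu)}$.

Finally, we consider the critical regime \textbf{[B2]}. For a possibly empty set $S$ of jump times, define
\begin{align*}
\Phi(S)=\frac14\sum_{a=1}^mc_a\Bigl\{\sum_{s\in S}\bigl(\Delta\eta_s^{(a)}\bigr)^2\Bigr\}^2-|S|.
\end{align*}
We assume that $\Phi$ has almost surely a unique maximizer $S^*$. This only excludes boundary cases. Let $\Omega^*$ be the event that $S^*$ contains a jump of every component of $\zeta$. Put
\begin{align*}
H_{a,ij}=p_a^{-1/2}\bigl(\bar Y_{a,i}^\top\hat\bS_a^{-1}\bar Y_{a,j}-\hat t_a\mathbf{1}_{\{i=j\}}\bigr),
\end{align*}
and let $\check S_n$ maximize
\begin{align}
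\frac1{4L}\sum_{a=1}^m\sum_{i,j\in S}H_{a,ij}^2-(1+\kappa)|S|\label{scan}
\end{align}
over the sets $S\subset I_n$ with $|S|\leq\bar k$.
\begin{theorem}\label{sharp}
\begin{enumerate}
\item[(a)] Suppose that \textbf{[A1]}--\textbf{[A3]} and \textbf{[B2]} hold. If $\kappa\downarrow0$ and $\bar k\uparrow\infty$ slowly enough, then $\check S_n=i(S^*)$ w.h.p. If $\bP(\Omega^*)>0$ and $\check S_n$ replaces $\hat S_n$, the conclusions of Theorems \ref{est} and \ref{test} hold under $\bP(\,\cdot\,|\Omega^*)$, with $\bA_0$ and $d_a$ computed from $S^*$. In particular, an acyclic diagram is recovered on $\Omega^*$.
\item[(b)] Suppose that \textbf{[A3]} and \textbf{[C]} hold and that $\mu_a^2/(p_aL)\to c_a\in(0,\infty)$. Replacing $\eta$ by the sum of its jumps in $S^*$ changes the law of the observations by $o(1)$ in total variation. If $\cG(\bB)$ is acyclic and $\Omega^*$ fails, there is a model \textbf{[C]} with a different acyclic diagram whose law is at total variation distance $o(1)$ from the true law. Hence no procedure is consistent for the diagram in both models.
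\end{enumerate}
\end{theorem}

\section{Examples}\label{examples}
The statements in this section are computed from the theorems. We have not run simulations, and the logarithmic tuning constants above were chosen for the proofs.
\subsection{True model}
Take the latent structure of \cite[Section 4]{KU1}:
\begin{align*}
\eta^{(1)}=\zeta^{(1)},\qquad\eta^{(2)}=0.7\eta^{(1)}+\zeta^{(2)},\qquad\eta^{(3)}=-0.8\eta^{(1)}+\zeta^{(3)},
\end{align*}
where the $\zeta^{(a)}$ are independent L\'evy-OU processes. Let $p_a\asymp n^{0.9}$ and $\mu_a\asymp n^{0.6}$, with all loadings of the same order. A latent jump then moves each indicator by $O_p(n^{-0.15})$ times the size of a Brownian increment. The spectral threshold is $\mu\asymp n^{0.95}$. Nevertheless, \textbf{[B1]} holds and $r_n\asymp n^{-0.15}$.
\subsection{Correctly specified model}
The diagram $2\leftarrow1\to3$ has $q=2$ edges, so $\mathbf{T}_n\dto\chi^2_4$ under $\bP^\circ$.
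\subsection{Misspecified model}
The diagram $2\to1\to3$ generates the same covariance matrices as the true one. A test of the covariance structure therefore has no power against it, however strong the loadings are. Theorem \ref{test} gives $\mathbf{T}_n\pto\infty$ under $\bP^\circ$.
\subsection{Critical model}
Suppose that each $\zeta^{(a)}$ has one jump, of size one, and that $c_1=c_2=c_3=c$. For the set $S$ of all three jumps,
\begin{align*}
\Phi(S)=\frac c4\bigl(1+1.49^2+1.64^2\bigr)-3,
\end{align*}
which vanishes at $c^*=12/5.9097\approx2.03$. At $c^*$, $\Phi$ is negative on all other non-empty sets. Hence, under \textbf{[C]}, the data are indistinguishable from pure noise if $c<c^*$, and the whole diagram is recovered if $c>c^*$. None of the three jumps could be detected on its own for $c<4/1.6497\approx2.42$.

\section{Proofs}\label{proofs}
Let $\tL$ be the $p\times m$ block diagonal matrix with blocks $\sqrt n\Lambda_a$, and let $\bS$ be block diagonal with blocks $\bS_a$. Then
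\begin{align*}
Y_i=\tL x_i+e_i+\bar b_i+\bar J_i,\qquad x_i=\Delta_i^n\eta,\qquad e_{a,i}=\bS_a^{1/2}Z_{a,i},\qquad Z_{a,i}=\sqrt n\Delta_i^nW_a,
\end{align*}
where $\bar b_i$ and $\bar J_i$ are the drift and jump terms of $\sqrt n\Delta_i^n\varepsilon$. By \textbf{[A2]} and \textbf{[A3]},
\begin{align}
\max_i|\bar b_i|^2=O_p(p/n),\qquad\max_i|e_i|_\infty=O_p(\sqrt L),\qquad\bP(\bar J_i\neq0)\leq Cp/n.\label{basic}
\end{align}
Since $n(Cp/n)^L\to0$, w.h.p.\ every $\bar J_i$ has at most $\lceil L\rceil$ non-zero coordinates. Put $\ell_a=\sqrt n\bS_a^{-1/2}\Lambda_a$, so that $|\ell_a|^2=\mu_a$. Let $\mathcal{H}=\sigma(\zeta)\vee\mathcal{E}_{n_0/n}$. The matrices $V_a$ are $\mathcal{H}$-measurable. Given $\mathcal{H}$, the $Z_{a,i}$ with $i\in I_n$ are independent standard normal vectors, under $\bP$ and under $\bP^\circ$. We call a jump \emph{large} if $|\Delta\eta_s|>1/L$.

\begin{lemma}\label{latent}
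Under \textbf{[A1]}, $\sum_i|x_i|^2=O_p(1)$ and $\sum_{i\leq n_0}|x_i|^2=O_p(n_0/n)$. W.h.p.\ no interval contains two large jumps. Furthermore,
\begin{align}
\sum_{s\ \mathrm{large}}|x_{i(s)}-\Delta\eta_s|^2&=O_p(L^2/n),\label{large}\\
\max\{|x_i|;\ \mbox{interval $i$ has no large jump}\}&=O_p(L^{-1/2}).\label{small}
\end{align}
\end{lemma}
\begin{proof}
By localization \cite[Section 4.4.1]{JP}, we may assume that the drift, the diffusion matrix, the jumps and the second moment of the jump kernel of $\eta$ are bounded. Then an increment over a period of length at most $1/n$, starting at a stopping time, has conditional second moment at most $C/n$. This gives the first two bounds.

Large jumps have intensity at most $CL^2$, so the expected number of pairs of them sharing an interval is $O(L^4/n)$. For $i=i(s)$,
\begin{align*}
x_i-\Delta\eta_s=(\eta_{s-}-\eta_{t_{i-1}^n})+(\eta_{t_i^n}-\eta_s).
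\end{align*}
The sum of squares of either term over the large jumps has mean $O(L^2/n)$. For the first term this follows from the compensation formula, and for the second by conditioning at the successive large jump times. This proves (\ref{large}).

After the large jumps are subtracted, $\eta$ has drift $O(L)$ and jumps bounded by $1/L$. By the Burkholder--Davis--Gundy inequality, each of its increments then has fourth moment at most $C(L^4n^{-4}+n^{-2}+n^{-1}L^{-2})$. Summing over $i$ gives (\ref{small}).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{pilot}}]
W.h.p.\ $\max_i|e_i|_\infty\leq L$. In that case each coordinate of $\bar Y_i-e_i$ is bounded in modulus by that of $\tL x_i+\bar b_i$ where $\bar J_i$ vanishes, and by $2L$ elsewhere. The process $J$ has $O_p(pn_0/n)$ jumps before $n_0/n$. Thus
\begin{align*}
\frac1{n_0}\sum_{i\leq n_0}|\bar Y_i-e_i|^2=O_p\Bigl(\frac{\mu+pL^2}n\Bigr)=o_p(1).
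\end{align*}
The Gaussian sample covariance matrix satisfies $\|n_0^{-1}\sum_{i\leq n_0}e_ie_i^\top-\bS\|=O_p(\sqrt{p/n_0})=o_p(1)$; see \cite[Theorem 4.7.1]{Ve}. The Cauchy--Schwarz inequality now gives $\|\hat\bS_a-\bS_a\|\pto0$, and the first claim follows.

All but $O_p(p+\mu)=o_p(n)$ indices satisfy $\bar J_i=0$ and $|\tL x_i|\leq1$. W.h.p., for all such indices,
\begin{align*}
|Y_{a,i}^\top\hat\bS_a^{-1}Y_{a,i}-\tr V_a|\leq|Z_{a,i}^\top V_aZ_{a,i}-\tr V_a|+C(1+|Z_{a,i}|).
\end{align*}
By conditioning on $\mathcal{H}$, the average of the right-hand side over $I_n$ is $O_p(\sqrt p)$. At least three quarters of its values are at most four times the average. This bounds the median.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{select}}]
Let $\delta=\sqrt{pL}/\mu+1/L$, which tends to zero, and let $y_i=|\tL x_i|^2/\mu$, so that $y_i\asymp|x_i|^2$. For large $n$ we have $\mu\geq L^4$, and hence
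\begin{align}
r_n\leq\delta L^{-1/2}+L^{-2}\leq2\delta^{3/2}.\label{rdelta}
\end{align}
Put $Y_i'=Y_i-\bar J_i$. If $\bar J_i$ has at most $\lceil L\rceil$ non-zero coordinates, then
\begin{align*}
|Y_i'|^2-2\lceil L\rceil|Y_i'|_\infty^2\leq Q_i\leq|Y_i'|^2.
\end{align*}
By \textbf{[B1]} and (\ref{basic}), $\max_i|Y_i'|_\infty^2=O_p(\mu/L^2)$. Gaussian tail bounds give $|e_i|^2=\tr\bS+O_p(\sqrt{pL})$ and $e_i^\top\tL x_i=O_p(\sqrt{\mu L})$ uniformly in $i$. The drift contributes $O_p(\sqrt{p+\mu})$. Therefore
\begin{align}
\max_i|Q_i-\tr\bS-\mu y_i|=O_p(\mu\delta).\label{Q}
\end{align}
Under $\bP^\circ$, $\max_{i\in I_n}y_i$ and its reciprocal are bounded in probability, because $\eta$ has a jump. Also $\min_{i\in I_n}y_i=O_p(1/n)$. Hence $R_n$ is of exact order $\mu$, and $\gamma_n$ is of exact order $\mu\sqrt\delta$, in probability.

List $I_n$ as $i_1,i_2,\ldots$ in decreasing order of $y_i$, breaking ties by the index. Let $K$ be the number of $i\in I_n$ with $y_i\geq\delta^{2/3}$. Let $k_0$ be the last $k$ with $y_{i_k}-y_{i_{k+1}}>\delta^{1/4}$, or zero if there is none. The bound (\ref{Q}) passes to the order statistics, so $\hat k\geq k_0$ w.h.p. If $i\in\hat S_n$ and $j\in I_n\setminus\hat S_n$, then
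\begin{align*}
y_i-y_j\geq\gamma_n/\mu-O_p(\delta),
\end{align*}
which w.h.p.\ exceeds $\delta^{2/3}$. Thus $\hat S_n=\{i_1,\ldots,i_{\hat k}\}$ and $\hat k\leq K$ w.h.p. Since $\delta^{2/3}\geq L^{-2/3}$, Lemma \ref{latent} shows that w.h.p.\ each interval $i_j$, $j\leq K$, contains exactly one large jump. Call its time $s_j$. This gives (a).

From $\sum_iy_i=O_p(1)$ we get $K=O_p(\delta^{-2/3})$. From (\ref{large}) we get $\min_j|\Delta\eta_{s_j}|\geq\delta^{1/3}/C$ w.h.p. Together with (\ref{rdelta}), these bounds give (b).

Fix $\epsilon>0$. Beyond $k_0$, consecutive values $y_{i_k}$ differ by at most $\delta^{1/4}$, and the last one is below $\epsilon$ w.h.p. If $y_{i_{k_0+1}}>2\epsilon$, then at least $\epsilon\delta^{-1/4}$ values exceed $\epsilon$, so that $\sum_iy_i\geq\epsilon^2\delta^{-1/4}$. This event has vanishing probability. Hence $y_{i_{k_0+1}}\pto0$. Since $x_{i(s)}\to\Delta\eta_s$, every fixed jump time belongs to $\{s_1,\ldots,s_{k_0}\}$ w.h.p. In particular $k_0\geq1$ w.h.p., so that $\hat k$ is well defined. The jumps are square summable, and (c) follows.
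\end{proof}

For $k_0\leq k\leq K$, let $S_k=\{s_1,\ldots,s_k\}$, and let $O_k$ be the $k\times m$ matrix with entries $\Delta\zeta_{s_j}^{(b)}/\sigma_b(S_k)$. By Lemma \ref{select} (c) it is well defined w.h.p., and $\sigma(S_k)$, $d(S_k)$ and $\bA(S_k)$ converge in probability, uniformly in $k$, to their values for the set of all jumps. The columns of $O_k$ are orthonormal and have disjoint supports. Put
\begin{align*}
\tilde Z_a=(Z_{a,i(s_1)},\ldots,Z_{a,i(s_{k_0})})O_{k_0}.
\end{align*}
On the exceptional $\sigma(\zeta)$-measurable event where this construction fails, take instead the last $m$ vectors $Z_{a,i}$. Given $\mathcal{H}$, the $\tilde Z_a$ are independent $p_a\times m$ standard Gaussian matrices.

\begin{proposition}\label{expansion}
Under the assumptions of Theorem \ref{est}, $\hat\nu_a/\nu_a\pto1$ and
\begin{align}
\hat A_{n,a}-A_{n,a}=\frac1{\nu_a}\Pi_a\tilde Z_a^\top V_a\bigl(d_a\ell_a+\tilde Z_aA_{0,a}\bigr)+o_p(r_n).\label{exp}
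\end{align}
\end{proposition}
\begin{proof}
First, we expand the eigenvectors. Fix $a$, and drop it from $V_a$ and $\ell_a$. For $k\leq K$, let $f_k=(\Delta\eta_{s_j}^{(a)})_{j\leq k}$ and $\mathbf{Z}_k=(Z_{a,i(s_j)})_{j\leq k}$. Since $J$ is independent of $\zeta$ and $Kp/n\pto0$, w.h.p.\ $\bar J_{i(s_j)}=0$ for all $j\leq K$. Then (\ref{basic}), (\ref{large}) and \textbf{[A3]} give, uniformly in $k$,
\begin{align*}
\bS_a^{-1/2}(Y_{a,i(s_j)})_{j\leq k}=\ell f_k^\top+\mathbf{Z}_k+\rho_k,\qquad|\rho_k|^2=O_p\Bigl(\frac{\mu L^2+Kp}n\Bigr)=O_p(1/L).
\end{align*}
As $|\ell f_K^\top+\mathbf{Z}_K|^2=O_p(\mu+Kp)$ and $K=o_p(L)$, the terms containing $\rho_k$ contribute $o_p(\sqrt{p+\mu})=o_p(\mu r_n)$ to the Gram matrix, in the Frobenius norm. Hence, with $k=\hat k$,
\begin{align*}
\mathbf{G}_a&=(\tr V)\I_k+(\ell^\top V\ell)f_kf_k^\top+E_k+o_p(\mu r_n),\\
E_k&=f_k\ell^\top V\mathbf{Z}_k+\mathbf{Z}_k^\top V\ell f_k^\top+\mathbf{Z}_k^\top V\mathbf{Z}_k-(\tr V)\I_k.
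\end{align*}
Each $E_k$ is a submatrix of $E_K$. Conditional second moments give $|E_K|=O_p(K\mu r_n)=o_p(\mu)$. Put $\nu'=(\ell^\top V\ell)|f_{\hat k}|^2=\nu_a(1+o_p(1))$. Then $\hat\lambda_a=\tr V+\nu'+o_p(\mu)$, and Lemma \ref{pilot} yields $\hat\nu_a/\nu_a\pto1$.

For a unit vector $u$ and a symmetric matrix $E$ with $\|E\|\leq1/4$, the leading eigenvector of $uu^\top+E$ is $\pm\{u+(\I-uu^\top)Eu+O(\|E\|^2)\}$, uniformly in the dimension. Let $u_a=f_{\hat k}/|f_{\hat k}|$. Since $K^2r_n^2=o_p(r_n)$, a choice of sign gives
\begin{align}
\hat u_a=u_a+\frac1{\nu'}(\I-u_au_a^\top)E_{\hat k}u_a+o_p(r_n),\qquad|\hat u_a-u_a|=O_p(Kr_n).\label{u}
\end{align}

Next, we treat the classification. The matrix with rows $u_a^\top$ is $\bA_nO_{\hat k}^\top$. Its $j$-th column is $\bD(S_{\hat k})^{-1}\Delta\eta_{s_j}$. This is a multiple of the $b$-th column of $\bA_n$ if $\zeta^{(b)}$ jumps at $s_j$. By Lemma \ref{select} (b) and (\ref{u}), the lines spanned by the columns of $\hat U$ are uniformly close to the corresponding column lines of $\bA_0$. These $m$ lines are distinct, and all of them occur. So w.h.p.\ the partition by components is the unique optimal partition.

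The submatrix of one class has the form $\alpha\omega^\top+F$. Here $\alpha$ is a column of $\bA_n$, $\omega$ is the non-zero part of the corresponding column of $O_{\hat k}$, and $|F|=O_p(Kr_n)$. Its leading right singular vector satisfies $\hat\omega=\omega+O_p(|F|)$, and therefore $\omega^\top\hat\omega=1+O_p(|F|^2)$. Thus
\begin{align*}
(\alpha\omega^\top+F)\hat\omega=(\alpha\omega^\top+F)\omega+O_p(|F|^2),
\end{align*}
that is, $\hat\bA_n=\hat UO_{\hat k}+o_p(r_n)$. Inserting (\ref{u}) and $u_a=O_{\hat k}A_{n,a}$, we obtain
\begin{align}
\hat A_{n,a}-A_{n,a}=\frac1{\nu'}(\I_m-A_{n,a}A_{n,a}^\top)O_{\hat k}^\top E_{\hat k}O_{\hat k}A_{n,a}+o_p(r_n).\label{A}
\end{align}

Finally, we remove the random index $\hat k$. Write $z_j=\Delta\zeta_{s_j}$ and $Z_j=Z_{a,i(s_j)}$. Then
\begin{align*}
\Diag\sigma(S_k)\,O_k^\top E_kO_k\,\Diag\sigma(S_k)=\beta_kM_k^\top+M_k\beta_k^\top+M_k',
\end{align*}
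where
\begin{align*}
\beta_k=\sum_{j\leq k}z_j\Delta\eta_{s_j}^{(a)},\qquad M_k=\sum_{j\leq k}z_jZ_j^\top V\ell,\qquad
M_k'=\sum_{j,j'\leq k}z_jz_{j'}^\top\bigl(Z_j^\top VZ_{j'}-\mathbf{1}_{\{j=j'\}}\tr V\bigr).
\end{align*}
Given $\mathcal{H}$, both $M_k$ and $M'_k$ are martingales in $k$. Their $k$-th increments have second moments at most $\|V\|^2\mu|z_k|^2$ and $C\|V\|^2p|z_k|^2\sum_j|z_j|^2$, respectively. So both are $O_p(\mu r_n)$ at $k_0$. By Doob's inequality and Lemma \ref{select} (c), both vary by $o_p(\mu r_n)$ on $k_0\leq k\leq K$. The vectors $\beta_k$ and $\sigma(S_k)$ vary by $o_p(1)$ there. Consequently,
\begin{align*}
O_{\hat k}^\top E_{\hat k}O_{\hat k}=d_a\bigl(A_{0,a}\ell^\top V\tilde Z_a+\tilde Z_a^\top V\ell A_{0,a}^\top\bigr)+\tilde Z_a^\top V\tilde Z_a-(\tr V)\I_m+o_p(\mu r_n),
\end{align*}
and this matrix is $O_p(\mu r_n)$. We may therefore replace $A_{n,a}$ by $A_{0,a}$ and $\nu'$ by $\nu_a$ on the right-hand side of (\ref{A}). Since $\Pi_aA_{0,a}=0$, this gives (\ref{exp}).
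\end{proof}

We will use the following fact from \cite{SHHK}. If a matrix is triangular after a simultaneous permutation of its rows and columns, then
\begin{align}
\mbox{every non-trivial permutation of its rows puts a zero on the diagonal.}\label{perm}
\end{align}
Indeed, a non-trivial permutation moves one index up and another one down.

\begin{proof}[\textbf{Proof of Theorem \ref{est}}]
The convergence of $\bA_n=\bA(S_{\hat k})$ and of $\hat\nu_a/\nu_a$ has been shown. Put
\begin{align*}
v_a=V_a(d_a\ell_a+\tilde Z_aA_{0,a}),\qquad g_{a,n}=\Pi_a\tilde Z_a^\top v_a/|v_a|.
\end{align*}
Given $\mathcal{H}$, the matrix $\tilde Z_a\Pi_a$ is independent of $\tilde Z_aA_{0,a}$. Hence the $g_{a,n}$ are conditionally independent with the exact laws $N_m(0,\Pi_a)$. By Lemma \ref{pilot}, $|v_a|^2=(\nu_a+p_a)(1+o_p(1))$. Now (\ref{clt}) follows from (\ref{exp}).

The matrix $\bA_0^{-1}$ has the same zero pattern as $\bPsi$. If $\cG(\bB)$ is acyclic, (\ref{perm}) shows that $\det\dg\{(\bA_0P)^{-1}\}\neq0$ only for $P=\I_m$. So $\hat P=\I_m$ w.h.p. The map $\psi$ is smooth near $\bA_0$, which gives $\hat\bB_n-\bB_n=O_p(r_n)$. The threshold in the last assertion is of order $r_n^{1/2}$, while $\bB_n$ has the zero pattern of $\bB$ and converges to $\bB_0$. The assertion follows.
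\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{test}}]
The non-singular matrices whose inverses have the zeros prescribed by $\cG$ form a manifold of dimension $m+q$, which is invariant under rescaling of rows. Normalizing the rows shows that $\mathcal{A}_\cG$ is a manifold of dimension $q$. It is invariant under sign changes of rows and columns, so $\mathbf{T}_n$ does not depend on our conventions.

Suppose that $\bA_0P$ lies in the closure of $\mathcal{A}_\cG$. Being non-singular, it lies in $\mathcal{A}_\cG$. Then $P^\top\bA_0^{-1}$ is triangular up to a simultaneous permutation, and its row permutation $\bA_0^{-1}$ has no zero on the diagonal. By (\ref{perm}), $P=\I_m$, and so $H_0$ holds. Under $H_1$, therefore, all matrices $\bA_0P$ are at a positive distance from $\mathcal{A}_\cG$. Since $\hat w_a\pto\infty$, we get $\mathbf{T}_n\pto\infty$.

Under $H_0$ we have $\bA_n\in\mathcal{A}_\cG$. By the preceding argument, w.h.p.\ the minimum in (\ref{T}) is attained with $P=\I_m$, at a point within $O_p(r_n)$ of $\bA_n$. In such a neighborhood, $\mathcal{A}_\cG-\bA_n$ agrees up to $o_p(r_n)$ with the tangent space $\mathcal{T}$ at $\bA_0$. Hence
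\begin{align}
\mathbf{T}_n=\min_{v\in\mathcal{T}}\sum_{a=1}^m\bigl|g_{a,n}-\sqrt{w_a}\,v_a\bigr|^2+o_p(1).\label{proj}
\end{align}
Given $\zeta$, $(g_{a,n})_a$ is standard normal on the $m(m-1)$-dimensional space $\prod_aA_{0,a}^\perp$. The vectors $(\sqrt{w_a}v_a)_a$ form a non-random $q$-dimensional subspace of this space. So the minimum in (\ref{proj}) has the law $\chi^2_{m(m-1)-q}$.
\end{proof}

We now record three facts about the model \textbf{[C]}, in which $\ell_a=\sqrt n\Lambda_a$ is random. First, w.h.p.\ the jumps fall in different intervals, and we condition on this event. We call the corresponding $Y_i$ the \emph{jump columns}. Second, deleting the latent Brownian increments from the jump columns shifts a conditionally standard Gaussian vector by $O_p(\sqrt{\mu/n})$. This changes the law by $o(1)$ in total variation. Third, given the loadings, the other columns are independent $N_p(0,\I_p+\tL\mathbf{C}\tL^\top/n)$ vectors, where $\mathbf{C}=\bPsi^{-1}\mathbf{S}\mathbf{S}^\top\bPsi^{-1\top}$. For $\Gamma,\Gamma'\geq\I_p$, the symmetrized Kullback--Leibler divergence of $N_p(0,\Gamma)$ and $N_p(0,\Gamma')$ is
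\begin{align*}
\tfrac12\tr\{\Gamma^{-1}(\Gamma-\Gamma')\Gamma'^{-1}(\Gamma-\Gamma')\}\leq\tfrac12|\Gamma-\Gamma'|^2.
\end{align*}
By Pinsker's inequality, the total variation distance between the laws of these columns under $(\tL,\mathbf{C})$ and $(\tL',\mathbf{C}')$ is at most
\begin{align}
n^{-1/2}\bigl|\tL\mathbf{C}\tL^\top-\tL'\mathbf{C}'\tL'^\top\bigr|.\label{KL}
\end{align}

\begin{proof}[\textbf{Proof of Theorem \ref{eff}}]
Add the jump times to the observations, and delete the latent Brownian increments from the jump columns. Let $O$ be the matrix $O_k$ formed from all the jumps. It does not depend on $\theta$. Multiplying the $a$-th block of the jump columns by $O$ gives
\begin{align*}
\tilde Y_a=d_a\ell_aA_a(\theta)^\top+\tilde Z_a,
\end{align*}
and the part of the block orthogonal to $O$ is independent noise. The rows of $\tilde Y_a$ are independent $N_m(0,\I_m+(\nu_a/p_a)A_a(\theta)A_a(\theta)^\top)$ vectors. Up to a term free of $\theta$, the log-likelihood of the jump columns is
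\begin{align*}
\mathbf{H}_n(\theta)=\sum_{a=1}^m\frac{\nu_a}{2(\nu_a+p_a)}|\tilde Y_aA_a(\theta)|^2.
\end{align*}
Write $A_a(\theta_n)=(1-|v_a|^2)^{1/2}A_{0,a}+v_a$ with $v_a\perp A_{0,a}$, so that $v_a=\dot A_a\theta_n+O(r_n^2)$. Since $\sqrt p=o(\mu)$, at $\theta=0$ we have
\begin{align*}
|\tilde Y_av_a|^2-|v_a|^2|\tilde Y_aA_{0,a}|^2=-\nu_a|v_a|^2(1+o_p(1)).
\end{align*}
Therefore
\begin{align*}
\mathbf{H}_n(\theta_n)-\mathbf{H}_n(0)=\theta_n^\top\sum_{a=1}^m\frac{w_a}{\nu_a}\dot A_a^\top\Pi_a\tilde Z_a^\top(d_a\ell_a+\tilde Z_aA_{0,a})-\frac12|u|^2+o_p(1).
\end{align*}
Proposition \ref{expansion} applies conditionally on the loadings, and $\bA_n=\bA_0$ w.h.p. Replacing $V_a$ by $\I_{p_a}$ in (\ref{exp}) changes it by a conditionally Gaussian vector of size $o_p(r_n)$. The linearization leading to (\ref{proj}) gives
\begin{align*}
\hat\theta_n=\mathbf{I}_n^{-1}\sum_aw_a\dot A_a^\top(\hat A_{n,a}-A_{0,a})+o_p(r_n).
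\end{align*}
It follows that $\mathbf{I}_n^{1/2}\hat\theta_n\dto N_q(0,\I_q)$ and
\begin{align}
\mathbf{H}_n(\theta_n)-\mathbf{H}_n(0)=u^\top\mathbf{I}_n^{1/2}\hat\theta_n-\frac12|u|^2+o_p(1).\label{lan}
\end{align}

Next, we show that the other columns add nothing, either directly or through the loadings. Given the jump columns, the $\ell_a$ are independent, and
\begin{align*}
\ell_a\sim N_{p_a}\bigl(\varrho_ad_a\tilde Y_aA_a(\theta),\varrho_a\I_{p_a}\bigr),\qquad\varrho_a=\frac{\mu_a}{p_a+\nu_a}.
\end{align*}
The conditional laws at $\theta_n$ and at $0$ can be coupled by a translation. Under either parameter its length is
\begin{align*}
O_p\Bigl(\frac{\mu}{p+\mu}\sqrt{p+\mu}\;r_n\Bigr)=O_p(1).
\end{align*}
Also $|\mathbf{C}(\theta_n)-\mathbf{C}(0)|=O(r_n)$. For this coupling, (\ref{KL}) is $O_p((\sqrt\mu+\mu r_n)/\sqrt n)=o_p(1)$. By convexity of the total variation distance, the two conditional laws of the other columns given the jump columns are at distance $o_p(1)$. Hence the log-likelihood ratio of all the observations and the jump times has the expansion (\ref{lan}). This remains true when the deleted Brownian increments are restored, since both laws change by $o(1)$.

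This likelihood ratio converges in law to a variable with mean one, so it is uniformly integrable and the singular part is negligible. By (\ref{lan}) it differs by $o_p(1)$ from a function of the observations. Taking its conditional expectation given the observations therefore changes it by $o_p(1)$. This removes the jump times.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{fail}}]
For (a), condition on $\zeta$ and on the norms $|\ell_a|$, and let $\xi_a=(x_i^{(a)})_{i\in I}$. Multiply the matrix $(Y_i)_{i\in I}$ on the right by an independent Haar orthogonal matrix. This does not change $\sum_{i\in I}Y_iY_i^\top$. The law of the product is a mixture of Gaussian shifts. The second moment of its density with respect to pure noise is
\begin{align*}
\bE\exp\Bigl(\sum_{a=1}^m|\ell_a|^2|\xi_a|^2U_aU_a'\Bigr).
\end{align*}
Here, for each $a$, $U_a$ and $U_a'$ are independent and are distributed as the first coordinates of uniform unit vectors in $\mathbb{R}^{p_a}$ and $\mathbb{R}^{|I|}$. Their odd moments vanish, and their even moments are at most those of $N(0,1/p_a)$ and $N(0,1/|I|)$. By H\"older's inequality, the second moment is w.h.p.\ at most
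\begin{align*}
\prod_{a=1}^m\Bigl(1-\frac{m^2|\ell_a|^4|\xi_a|^4}{p_a|I|}\Bigr)^{-1/(2m)}\pto1.
\end{align*}
This proves (a). For (b), the bound (\ref{KL}) with $\tL'=\tL$ is $O_p(\mu|\theta_n|/\sqrt n)=o_p(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp} (a)}]
Let $f_{a,i}$ be the sum of the jumps of $\eta^{(a)}$ in the $i$-th interval, and put
\begin{align*}
\Xi_{a,ij}=p_a^{-1/2}\bigl(Z_{a,i}^\top V_aZ_{a,j}-\mathbf{1}_{\{i=j\}}\tr V_a\bigr).
\end{align*}
We first show that, uniformly in $i,j\in I_n$,
\begin{align}
H_{a,ij}=\sqrt{c_aL}\,f_{a,i}f_{a,j}+\Xi_{a,ij}+o_p(\sqrt L).\label{H}
\end{align}
Let $Y^0_i=\tL x_i+e_i$. By \textbf{[B2]}, w.h.p.\ $\max_i|Y_i^0|_\infty\leq L$. Then $\bar Y_i-Y_i^0$ is the sum of a vector of norm at most $|\bar b_i|$ and a vector with at most $\lceil L\rceil$ non-zero coordinates, each bounded by $2L$. Uniformly in $j\in I_n$, we have $|Y_j^0|=O_p(\sqrt p)$ and $|\hat\bS_a^{-1}Y_{a,j}^0|_\infty=O_p(\sqrt\mu+\sqrt L)$. Replacing $\bar Y$ by $Y^0$ thus changes $\sqrt{p_a}H_{a,ij}$ by
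\begin{align*}
O_p(\sqrt p+L^2\sqrt\mu+L^3)=o_p(\sqrt{pL}),
\end{align*}
where we used $\mu\asymp\sqrt{pL}$ and $p\geq L^8$. The cross terms $x_i^{(a)}\ell_a^\top V_aZ_{a,j}$ are $O_p(\sqrt{\mu L})$. Since there are finitely many jumps, $\max_i|x_i^{(a)}-f_{a,i}|\to0$. With Lemma \ref{pilot}, these bounds give (\ref{H}).

Fix $\kappa$ and $\bar k$, and condition on $\mathcal{H}$. W.h.p.\ the jumps lie in distinct intervals of $I_n$, and we identify them with their intervals. Split a set $S$ with $|S|\leq\bar k$ into its jump indices $S_1$ and the remaining indices $S_0$. Let $\Xi(S)$ be the array of the $\Xi_{a,ij}$ with $a\leq m$ and $(i,j)\in S^2\setminus S_1^2$.

The inner product of $\Xi(S)$ with a symmetric array of norm one is distributed as $\sum_r\lambda_r(g_r^2-1)$, with independent standard normal $g_r$. The weights satisfy $|\lambda|\leq\max_a\|V_a\|$ and $|\lambda|_\infty\leq\max_a\|V_a\|p_a^{-1/2}$. As in Laurent and Massart \cite[Lemma 1]{LM}, the bound $\log\bE e^{t(g_r^2-1)}\leq t^2/(1-2|t|)$ for $|t|<1/2$ gives
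\begin{align*}
\bP\Bigl(\sum_r\lambda_r(g_r^2-1)>2|\lambda|\sqrt x+2|\lambda|_\infty x\Bigr)\leq e^{-x}.
\end{align*}
Apply this with $x=(|S_0|+\epsilon)L$ to an $\epsilon$-net of the unit arrays. The net has bounded size, and there are $O(n^{l})$ sets $S$ with $|S_0|=l$. As $\epsilon>0$ is arbitrary, a union bound yields
\begin{align*}
\frac1{4L}|\Xi(S)|^2\leq|S_0|+o_p(1)
\end{align*}
uniformly in $S$. On the finitely many pairs of jump indices, $\Xi_{a,ij}=O_p(1)$. By (\ref{H}), the criterion (\ref{scan}) is therefore at most
\begin{align*}
\Phi(S_1)-\kappa|S_1|-\kappa|S_0|+o_p(1),
\end{align*}
uniformly in $S$, with equality when $S_0$ is empty. Hence $\check S_n=i(S^*)$ w.h.p.\ on the event that $|S^*|\leq\bar k$ and $S^*$ is the unique maximizer of $\Phi(S)-\kappa|S|$. The probability of this event tends to one as $\kappa\downarrow0$ and $\bar k\uparrow\infty$. A diagonal argument proves the first claim.

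On $\Omega^*$, take $k_0=K=|S^*|$ and $\{s_1,\ldots,s_K\}=S^*$. Since $r_n\asymp L^{-1/2}\to0$, properties (a) and (b) of Lemma \ref{select} hold for $\check S_n$. Property (c) was used only to identify the limits and to remove the random index. Here the limits are those of $S^*$ and the index is fixed. So the proofs of Proposition \ref{expansion} and Theorems \ref{est} and \ref{test} apply.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp} (b)}]
Since $\mu^2/n\asymp pL/n\to0$, the bound (\ref{KL}) with $\mathbf{C}'=0$ allows us to delete the latent Brownian motion altogether. Condition on the positions of the jumps in $S^*$. Let $\bP_*$ be the law with only these jumps. Let $R$ be the set of the other jumps. Their positions form a uniform random injection $\pi$ of $R$ into the remaining intervals.

For a set $S$ of jumps with given positions, let $f_a=(\Delta\eta_s^{(a)})_{s\in S}$ and $\vartheta_a=\mu_a|f_a|^2/p_a$. Let $\mathbf{Y}_a$ be the $a$-th block of the corresponding columns. The density of these columns with respect to pure noise is
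\begin{align*}
\mathcal{L}(S)=\prod_{a:\,f_a\neq0}(1+\vartheta_a)^{-p_a/2}\exp\Bigl\{\frac{\vartheta_a|\mathbf{Y}_af_a|^2}{2(1+\vartheta_a)|f_a|^2}\Bigr\}.
\end{align*}
When the jumps in $S$ are present, $|\mathbf{Y}_af_a|^2/|f_a|^2$ has the law of $(1+\vartheta_a)\chi^2_{p_a}$. As $\vartheta_a=O(\sqrt{L/p})$, we then have
\begin{align}
\log\mathcal{L}(S)=\sum_a\frac{p_a\vartheta_a^2}4+o_p(L)=\bigl(\Phi(S)+|S|+o_p(1)\bigr)L.\label{logL}
\end{align}
For $T\subset R$, put $\mathcal{L}_\pi(T)=\mathcal{L}(S^*\cup T)/\mathcal{L}(S^*)$, the jumps in $T$ being placed by $\pi$. The true law has the density $\bE_\pi\mathcal{L}_\pi(R)$ with respect to $\bP_*$. Choose $\epsilon>0$ such that $\Phi(S^*\cup T)\leq\Phi(S^*)-2\epsilon$ for all non-empty $T\subset R$. Set
\begin{align*}
F_\pi=\bigl\{\mathcal{L}_\pi(T)\leq n^{|T|-\epsilon}\mbox{ for all non-empty }T\subset R\bigr\},\qquad\tilde{\mathcal{L}}=\bE_\pi\bigl[\mathcal{L}_\pi(R)\mathbf{1}_{F_\pi}\bigr].
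\end{align*}
By (\ref{logL}), $F_\pi$ holds w.h.p.\ when the jumps are placed by $\pi$. Thus $\bE_*\tilde{\mathcal{L}}\to1$.

For two independent injections $\pi$ and $\pi'$, let $T=\{s\in R;\ \pi'(s)\in\pi(R)\}$. Under $\bP_*$, the columns $\pi'(R\setminus T)$ are independent noise. They do not enter $\mathcal{L}_\pi(R)$, and integrating them out turns $\mathcal{L}_{\pi'}(R)$ into $\mathcal{L}_{\pi'}(T)$. Keeping only the constraint on $\mathcal{L}_{\pi'}(T)$, we get
\begin{align*}
\bE_*\bigl[\mathcal{L}_\pi(R)\mathbf{1}_{F_\pi}\mathcal{L}_{\pi'}(R)\mathbf{1}_{F_{\pi'}}\bigr]\leq
\begin{cases}1&(T=\emptyset),\\ n^{|T|-\epsilon}&(T\neq\emptyset).\end{cases}
\end{align*}
The probability that $|T|=l$ is $O(n^{-l})$. Hence $\bE_*\tilde{\mathcal{L}}^2\leq1+O(n^{-\epsilon})$, and $\tilde{\mathcal{L}}\to1$ in $L^2(\bP_*)$. The true density dominates $\tilde{\mathcal{L}}$ and has mean one, so it converges to one in $L^1(\bP_*)$. This proves the first claim.

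Suppose now that $S^*$ contains no jump of $\zeta^{(b)}$. Number the variables so that $\bPsi$ is lower triangular. Adding a multiple of row $b$ to another row of $\bPsi$ changes only column $b$ of $\bPsi^{-1}$. We use this to construct a matrix $\bPsi'$ with unit diagonal and a different acyclic diagram.
\begin{itemize}
\item If $b<m$, add a multiple of row $b$ to row $m$ so as to create or delete the edge $b\to m$.
\item If $b=m$ and $\bPsi_{m,m-1}=0$, interchange the labels $m-1$ and $m$ and use the first case.
\item If $b=m$ and $\bPsi_{m,m-1}\neq0$, add $-1/\bPsi_{m,m-1}$ times row $m$ to row $m-1$. Then interchange these two rows and rescale them to have diagonal entries one. The edge $m-1\to m$ is reversed, and the diagram remains acyclic.
\end{itemize}
In each case, every column of $\bPsi^{-1}$ other than the $b$-th is proportional to a column of $\bPsi'^{-1}$. So the jumps of $\eta$ in $S^*$ can also be generated by $\bPsi'$. Take these jumps, and add one small jump for each component which has none. This is a model \textbf{[C]}. If the added jumps are small enough, including any of them decreases $\Phi$, so $S^*$ is again the unique maximizer. By the first claim, both models are at total variation distance $o(1)$ from the same law.
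\end{proof}

\end{document}
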